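# The Sequential Debiased Score Test: Hunt-and-test without the Cost of Sample Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The debiased score test of Dhawan, Guo and Shah checks whether a risk minimiser lies in a linear function class. Its theory leaves one third of the data for testing, and cross-fitting does not recover the part spent on hunting. We show that this loss can be removed asymptotically. We allow the hunted direction and its weight to change after each observation, within a fixed budget of variance, and prove a uniform Gaussian expansion that contains their main theorem. The resulting class of tests is asymptotically complete. Given any competing test, one data-driven hunter has at least its local power in every debiased direction, at every null distribution where the competitor holds its level. No test that reserves a fixed fraction of the data for hunting has this property. Under correspondingly stronger nuisance rates, an explicit hunter also attains the oracle Neyman–Pearson power against mixtures of arbitrarily many alternatives of size $o(N^{-1/3})$, with no dimension or entropy condition.

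## 1 Introduction

A flexible regression model can fail in many ways, and a goodness-of-fit test must decide where to look. Hunt-and-test procedures leave this decision to a learning algorithm and then examine the chosen direction on fresh data. They are easy to calibrate, however complicated the learner. Their drawback is that evidence in the hunting sample never counts towards rejection.

We work in the framework of Dhawan, Guo and Shah (2026), henceforth DGS. We observe i.i.d. copies $D_1,\dots,D_N$ of $D$, with covariates $X=X(D)$. We are given a loss $\ell(\eta,d)$, convex in $\eta$ with subgradient $\ell'$, and linear function classes $\mathcal F\subset\mathcal G$. The null hypothesis is that the minimiser $f^*$ of $\mathbb E\,\ell(f(X),D)$ over $\mathcal F$ also minimises it over $\mathcal G$. Examples include additive and partially linear models for a mean or a quantile.

The main theorem of DGS concerns a statistic that uses separate thirds of the data for hunting, for fitting nuisance functions and for testing. Under product rate conditions it gives
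$$
T^{\rm split}=Z+\{1+o_{\mathcal P}(1)\}\sqrt{N/3}\;\Lambda, \tag{1}
$$
where $Z$ is uniformly asymptotically standard normal and $\Lambda$ is the signal-to-noise ratio of the hunted direction. DGS point out that cross-fitting recovers the second third but not the first.

We strengthen this theorem in three ways.

1. **No fixed split.** A statistic that hunts and tests along a single pass through the data satisfies $T_N=Z_N+\sum_i v_i\Lambda_i$. Here $\Lambda_i$ is the signal-to-noise ratio of the direction used at step $i$, and the weights $v_i$ are chosen adaptively with $\sum_i v_i^2\le 1+o_{\mathcal P}(1)$. The hunter is arbitrary, and (1) is a special case (Theorem 1).
2. **Oracle power.** An explicit hunter attains the average power of the Neyman–Pearson test that knows the null distribution and has $N-o(N)$ observations. The error bound does not involve the number of alternatives (Theorem 2).
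3. **Completeness.** Under the rate conditions of DGS, every test is matched in local power by a sequential hunter with the same sample size (Theorem 3). A split test falls strictly short of the optimum for every finitely supported prior and every fixed splitting fraction (Proposition 1).

Section 2 describes the procedure, Section 3 states the results and Section 4 discusses their limits. The proofs are in the Appendix.

### 1.1 Related work

The cost of data splitting was studied by Cox (1975) and, in high dimensions, by Kim and Ramdas (2024). DGS extend the projected covariance measure of Lundborg et al. (2024). Guo and Shah (2025) regain power by aggregating splits and calibrating by subsampling. Lei (2026) cross-fits a learned direction, and obtains a normal limit under a stability condition on the learner.

Directions learned from past observations give normal limits in Luedtke and van der Laan (2016) and Chatterjee and Ramdas (2025). The adaptive spending of a unit of variance is due to Fisher (1998), and stopping on an observed sum of squares appears in Lai and Siegmund (1983). Theorem 1 combines these ideas with the bias estimates of DGS.

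Our hunter follows the conditional rejection probability of a target test. This idea is from Müller and Schäfer (2004) and Koning and van Meer (2025); see also Holmes and Walker (2026) and Martinez-Taboada and Ramdas (2026). Koning and van Meer obtain a sequential version of any test by taking conditional expectations under each null distribution. Here the null distribution is unknown and infinite-dimensional, and each increment must be a single debiased score. Showing that such increments suffice is our main task. Clerico (2026) proves a different complete class theorem, for betting under specified conditional constraints.

Tests based on a whole orthogonalised score process avoid hunting (Bickel et al., 2006; Escanciano, 2026). They are among the competitors covered by Theorem 3. Tests maximising average power were developed by Andrews and Ploberger (1994) and, in semiparametric models, by Song et al. (2009). Those results use weak convergence of a score process, which Theorem 2 does not need.

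Our proofs use Lindeberg's method for log-sum-exp functions (Chatterjee, 2006; Chernozhukov et al., 2013) and a leave-one-out argument in the manner of Bousquet and Elisseeff (2002).

## 2 The Sequential Debiased Score Test

### 2.1 Testing

Write $\varepsilon=\ell'(f^*(X),D)$, and let $w(x)$ be the derivative of $\eta\mapsto\mathbb E\{\ell'(\eta,D)\mid X=x\}$ at $f^*(x)$. For $h\in\mathcal G$, let $m_h$ be its $w$-weighted least squares projection onto $\mathcal F$, and put $\xi_h=h-m_h$. The functions $\xi_h$ form the space $\mathcal G_{\rm DB}$ of debiased directions. Fix $\alpha\in(0,1/2]$ and write $z=\Phi^{-1}(1-\alpha)$.

**Algorithm 1 (Sequential test).** Set $S_0=V_0=0$.

1. For $i=1,\dots,N$, use $D_1,\dots,D_{i-1}$ and any external randomness to choose a direction $\hat h_i\in\mathcal G$, estimates $\hat f_i,\hat m_i\in\mathcal F$ of $f^*$ and $m_{\hat h_i}$, and a centring $b_i\in\mathbb R$. Put
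$$
L_i=\ell'(\hat f_i(X_i),D_i)\,(\hat h_i-\hat m_i)(X_i),\qquad S_i=S_{i-1}+L_i,\qquad V_i=V_{i-1}+(L_i-b_i)^2 .
$$
2. A step may be *skipped*, meaning that $\hat h_i$, $\hat m_i$ and $b_i$ are zero. Once $V_i\ge1$, all later steps are skipped.
3. With $G\sim\mathcal N(0,1)$ independent of everything else, reject if
$$
T_N:=S_N+\sqrt{(1-V_N)_+}\;G>z .
$$

The scale of $\hat h_i$ decides how much variance is spent on observation $i$. The variable $G$ supplies whatever is left unspent.

### 2.2 Hunting

Any learner can be used in Algorithm 1. We now describe one designed for optimal power. If testing ended at step $k$ with $V_k<1$, the probability of rejection would be $\Phi(R_k)$, where
$$
R_k=(S_k-z)/\sqrt{1-V_k}.
$$
We choose the directions so that $\Phi(R_k)$ follows the conditional rejection probability of a likelihood ratio test, much as a hedging portfolio follows the price of an option.

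Take a finite dictionary $(g_\theta)_{\theta\in\Theta}$ in $\mathcal G$, a prior $\pi$ on $\Theta$, and $\delta\le\alpha/8$ with $1/\delta$ an integer. Take a pilot size $n_0\le N/3$ and put $M=N-2n_0$. We write $|\cdot|$ for the largest absolute entry of a vector or matrix, and $[x]=x\mathbf 1\{|x|\le1/2\}$. For $x_1,\dots,x_M$ in the cube $\mathbb K=\{x\in\mathbb R^\Theta:|x|\le3/4\}$, define
$$
\mathcal L=\sum_\theta\pi_\theta\prod_{k=1}^M(1+x_{k\theta}),\qquad
\Psi_c=\delta+(1-2\delta)\,\Phi\Big(\frac{\log\mathcal L-c}{\delta}\Big).
$$
The threshold $c$ ranges over the grid $\mathcal C=\delta^2\mathbb Z\cap[-1/\delta,1/\delta]$.

**Algorithm 2 (Hunter).** Skip the first $2n_0$ steps, and number the others $k=1,\dots,M$.

1. On the first $n_0$ observations (the first pilot), fit $\hat f$ and $\hat m_{g_\theta}$. Define
$$
\hat u_\theta(D)=\ell'(\hat f(X),D)\,(g_\theta-\hat m_{g_\theta})(X),\qquad y=[\hat u].
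$$
Let $y'_1,\dots,y'_{n_0}$ be the values of $y$ on the next $n_0$ observations (the second pilot), and $y_1,\dots,y_M$ its values on the rest.
2. Let $\hat Q$ give mass $1/(2n_0)$ to each of $\pm y'_j$. Let $F_k^c(x_1,\dots,x_k)$ be $\Psi_c$ with its last $M-k$ arguments integrated against $\hat Q$. Put
$$
q_k^c=\nabla_{x_k}F^c_k(y_1,\dots,y_{k-1},0).
$$
Let $\hat c$ be the least $c\in\mathcal C$ with $F_0^c\le\alpha$. It exists by Lemma S5.
3. At step $k$ take $\hat f_k=\hat f$, $b_k=0$ and
$$
(\hat h_k,\hat m_k)=\frac{\sqrt{1-V_{k-1}}}{\Phi'(R_{k-1})}\sum_\theta q^{\hat c}_{k\theta}\,(g_\theta,\hat m_{g_\theta}).
$$
Once $\Phi(R_k)\notin[\delta/2,1-\delta/2]$, skip all later steps.

## 3 Theory

We write $o_{\mathcal P}(1)$ for convergence to zero in probability, uniformly over a class $\mathcal P$. A statistic $Z_N$ is *uniformly standard normal* on $\mathcal P$ if $\sup_{P\in\mathcal P}\sup_t|\mathbb P_P(Z_N\le t)-\Phi(t)|\to0$.

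The norm $\|\cdot\|$ is that of $L^2(P)$. Norms and expectations over a generic observation $D$ hold fitted functions fixed. The classes $\mathcal F$ and $\mathcal G$ are identified with the $L^2(P)$ closures of their square-integrable parts. The null distributions in $\mathcal P$ form the class $\mathcal P_0$.

### 3.1 Regularity conditions

The following collects Assumptions 1–4 of DGS and is in force throughout.

**Assumption 1.** There are $c_0,C_0>0$, $L'\ge0$ and $\gamma\in[0,1]$ such that, for every $P\in\mathcal P$:

1. $\ell(g(X),D)$ and $\ell'(g(X),D)^2$ are integrable for all $g\in\mathcal G$, and $f^*$ exists;
2. $\mathbb E[\{\ell'(\eta,D)-\ell'(\zeta,D)\}^2\mid X]\le C_0|\eta-\zeta|^{1+\gamma}$ for all $\eta,\zeta$;
3. $\eta\mapsto\mathbb E\{\ell'(\eta,D)\mid X\}$ has an $L'$-Lipschitz derivative bounded by $C_0$, and $w\ge c_0$;
4. $\operatorname{Var}(\varepsilon\mid X)\ge c_0$ and $\mathbb E(\varepsilon^2\mid X)\le C_0$.

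As DGS show, the first-order condition $\mathbb E\{\varepsilon f(X)\}=0$ then holds for all $f\in\mathcal F$. Under the null it holds for all $f\in\mathcal G$.

### 3.2 Main results

Write $\xi_i=\xi_{\hat h_i}$ and let $\mathbb E_i$ denote expectation given everything available before $D_i$. Let $\mu_i$ and $v_i^2$ be the corresponding mean and variance of $\varepsilon_i\xi_i(X_i)$. The signal-to-noise ratio is $\Lambda_i=\mu_i/v_i$, with $0/0=0$. Let $\tau_P$ be the squared norm of the projection of $\varepsilon$ onto $\mathcal G$. With sums over the steps not skipped, put
$$
\mathcal E_1=\frac1N\sum_i\|\hat f_i-f^*\|^2,\qquad
\mathcal E_2=\sum_i\|\hat m_i-m_{\hat h_i}\|^2,\qquad
\mathcal E_3=\sum_i\|(\hat f_i-f^*)\xi_i\|^2 .
$$
The variance budget keeps $\sum_i\|\xi_i\|^2$ bounded in probability. These are therefore averaged versions of the three normalised errors in DGS.

**Assumption 2.**

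1. $\mathcal E_2$, $\mathcal E_3$, $N\mathcal E_1\mathcal E_2$ and $L'N\mathcal E_1\mathcal E_3$ are $o_{\mathcal P}(1)$.
2. $\sum_i\mathbb E_i[\varepsilon_i^2\xi_i^2\mathbf 1\{|\varepsilon_i\xi_i|>t\}]=o_{\mathcal P}(1)$ for each $t>0$.
3. Either $\sum_i(b_i-\mu_i)^2=o_{\mathcal P}(1)$, or all $b_i=0$ and $\sup_{P\in\mathcal P}\tau_P\to0$.

Here $\mathcal P$ may depend on $N$, so no centring is needed under the null or under local alternatives.

**Theorem 1 (Asymptotic behaviour of the test).** *Under Assumption 2, Algorithm 1 satisfies*
$$
T_N=Z_N+\sum_{i}v_i\Lambda_i,\qquad V_N=\sum_iv_i^2+o_{\mathcal P}(1)\le1+o_{\mathcal P}(1),
$$
*where $Z_N$ is uniformly standard normal on $\mathcal P$. In particular, $T_N$ is uniformly standard normal on $\mathcal P_0$.*

**Corollary 1.** *The expansion (1) holds under the hypotheses of Theorem 1 of DGS.*

Suppose that a learner reaches a ratio $\Lambda$ after $o(N)$ observations and that the variance is then spread evenly. The drift is asymptotically $\sqrt N\Lambda$, in place of $\sqrt{N/3}\,\Lambda$. Near the detection boundary, however, no direction can be learned that quickly. The next two theorems show that even there nothing need be lost.

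For a null distribution $P$ and the dictionary of Algorithm 2, put $u_\theta=\varepsilon\xi_{g_\theta}(X)$, $r=|u|$ and $s=|\hat u-u|$. Define
$$
\Delta_N(P)=N|\mathbb E_P\hat u|+\frac{N^2}{n_0}\,\mathbb E_P\,\omega,\qquad \omega=\min(r^2,r^3)+s\min(1,r+s).
$$
This is a function of the first pilot. In the next assumption every object may depend on $N$, and the size of $\Theta$ is unrestricted.

**Assumption 3.** We have $n_0=o(N)$ and $\Delta_N(P)=o_{\mathcal P_0}(1)$. A null distribution $P_0$ and alternatives $(P_\theta)_{\theta\in\Theta}$ satisfy
$$
N\max_\theta\int\big\{dP_\theta^{1/2}-(1+u_\theta/2)\,dP_0^{1/2}\big\}^2\to0, \tag{2}
$$
with $u$ computed under $P_0$. Also, $\Delta_N(P_0)\to0$ in $P_\theta$-probability, uniformly in $\theta$.

The scores $\varepsilon\xi$ with $\xi\in\mathcal G_{\rm DB}$ are the usual directions for specification testing, being orthogonal to the null model (Bickel et al., 2006; Chen and Santos, 2018). Some such restriction is needed, because our competitors must hold their level only at $P_0$. They could otherwise gain power against other null distributions.

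Let $\beta^*_M(\pi)$ be the power of the most powerful level-$\alpha$ test of $P_0^M$ against $\sum_\theta\pi_\theta P_\theta^M$.

**Theorem 2 (Oracle power).** *Under Assumption 3 there is a sequence $\delta_N\to0$ for which Algorithm 1, with the hunter of Algorithm 2, has the following properties.*

*(a) $T_N$ is uniformly standard normal on $\mathcal P_0$, uniformly also in $\pi$.*

*(b) Uniformly in $\pi$,*
$$
\sum_\theta\pi_\theta\,\mathbb P_{P_\theta}(T_N>z)\ge\beta_M^*(\pi)-o(1).
$$

*(c) For any tests $\varphi_M$ based on $M$ observations with $\mathbb E_{P_0}\varphi_M\le\alpha$, the prior can be drawn at random so that*
$$
\min_\theta\{\mathbb P_{P_\theta}(T_N>z)-\mathbb E_{P_\theta}\varphi_M\}\ge-o(1).
$$

The procedure in (b) does not know $P_0$. Part (c) gives the exact maximin power over $\Theta$, with sample size ratio $N/M\to1$, but its random prior may depend on $P_0$. For root-$N$ alternatives we can remove this dependence.

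A *local alternative at $P$ in direction $\xi\in\mathcal G_{\rm DB}$* is a sequence $P_N$ satisfying (2) with $P_0=P$ and score $\varepsilon\xi/\sqrt N$. For a function $h$, define
$$
e_1=\|\hat f-f^*\|^2,\qquad e_2=\|\hat m_h-m_h\|^2,\qquad e_3=\|(\hat f-f^*)\xi_h\|^2 .
$$

**Assumption 4.** The class $\mathcal P_0$ is fixed, and $h_1,h_2,\dots$ is dense in $\mathcal G$ under each $P\in\mathcal P_0$. For each fixed $h=h_j$, the variable $\varepsilon^2\xi_h^2$ is uniformly integrable over $\mathcal P_0$. Moreover, for fits based on $n$ observations, $e_2$, $e_3$, $ne_1e_2$ and $L'ne_1e_3$ are $o_{\mathcal P_0}(1)$.

These are the rate conditions of DGS for one fixed hunted function at a time, with no uniformity in $j$. For unrestricted $\mathcal G$ on $\mathbb R^d$, the $h_j$ can be taken smooth and compactly supported.

**Theorem 3 (Completeness).** *Suppose Assumption 4 holds, and let $\varphi_N$ be any sequence of tests based on $N$ observations. There is a single hunter, not depending on $P$, for which $T_N$ is uniformly standard normal on $\mathcal P_0$ and*
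$$
\liminf_N\mathbb P_{P_N}(T_N>z)\ \ge\ \liminf_N\mathbb E_{P_N}\varphi_N .
$$
*The inequality holds for every $P\in\mathcal P_0$ with $\limsup_N\mathbb E_P\varphi_N\le\alpha$ and every local alternative $P_N$ at $P$.*

The competitor could be an aggregate over many splits, a kernel test, or a test that hunts on all the data and is given its exact critical value. It need not be uniformly valid, and the hunter uses it only as a black box.

Splitting cannot achieve this. Fix $P$ and a prior $\pi$ on finitely many nonzero directions. Let $\beta^*_\infty(\pi)$ be the limiting Neyman–Pearson power against the corresponding mixture of local alternatives.

**Proposition 1 (Splitting loses power).** *Let $t\in(0,1)$, and suppose that $\mathbb E_P(\varphi_N\mid D_1,\dots,D_{\lfloor tN\rfloor})\to\alpha$ in probability. Then the upper limit of the $\pi$-average power of $\varphi_N$ is strictly below $\beta_\infty^*(\pi)$. In any direction $\xi$, the upper limit of its power is at most $\Phi(\sqrt{1-t}\,\|\varepsilon\xi\|-z)$. Under the hypotheses of DGS, the test based on $T^{\rm split}$ satisfies this condition with $t=2/3$, whatever its hunter.*

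### 3.3 Examples

**Finitely many directions.** DGS give sufficient conditions for Assumption 1 in conditional mean and conditional quantile models. Take $g_\theta=h_\theta/\sqrt N$ for finitely many functions that meet the moment and rate conditions of Assumption 4. Step 2 of the proof of Theorem 3 shows that Assumption 3 holds if $n_0/N\to0$ slowly enough.

For instance, take $\alpha=0.05$ and the two directions $\pm\xi$ with $\|\varepsilon\xi\|=3$. The sequential test has limiting average power $0.85$. The three-split test has at most $0.54$, and a test that reserves half of the data has at most $0.69$.

**Nonparametric families.** Let $X=(U,W)$ with $U\in\{0,1\}$, use the loss $(\eta-Y)^2/2$, and let $\mathcal F$ be the functions of $W$. Put $p(W)=\mathbb E(U\mid W)$ and let $\hat p\in[0,1]$ estimate it. For any finite family of functions $t_\theta$ bounded by $\eta_N$, take $g_\theta=Ut_\theta(W)$ and $\hat m_{g_\theta}=\hat p\,t_\theta$. Then
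$$
r\le\eta_N|\varepsilon|,\qquad s\le\eta_N(|\hat f-f^*|+|\varepsilon||\hat p-p|),\qquad \mathbb E\hat u_\theta=\mathbb E\{(\hat f-f^*)(p-\hat p)t_\theta\}.
$$
Suppose $\mathbb E|\varepsilon|^3$ is bounded and $\varrho=\|\hat f-f^*\|+\|\hat p-p\|\le1$. It follows that
$$
\Delta_N\lesssim N\eta_N\varrho^2+(N^2/n_0)\,\eta_N^2(\eta_N+\varrho).
$$
Take $n_0\asymp N/\log N$. The bound tends to zero if $\varrho=O_P(n_0^{-1/3})$, uniformly over the distributions concerned, and $\eta_N=O(N^{-\lambda})$ for some $\lambda>1/3$.

If $\varepsilon$ is standard normal given $X$ and $P_\theta$ shifts its mean by $\xi_{g_\theta}$, then the left side of (2) is $O(N\eta_N^4)$. Theorem 2 therefore applies, however many functions $t_\theta$ there are. This covers the exponentially large families of signed bumps used in minimax testing (Ingster and Suslina, 2003), whenever the smoothness exceeds half the dimension of $W$.

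## 4 Discussion

The power lost by the debiased score test comes from making its conditional level equal to $\alpha$ whatever the hunting sample shows. Once that level can respond to the data, hunt-and-test loses nothing asymptotically and keeps its standard normal calibration.

We have not weakened the product rate conditions. Theorem 1 allows any learner, but optimality is proved only for the hunters constructed here. They are randomised, depend on $\alpha$ and can be expensive for large dictionaries. Theorem 3 uses slowly varying tuning sequences and gives no rate of convergence, and we have not studied finite-sample performance. We leave open whether Theorem 2 extends to alternatives larger than $N^{-1/3}$.

## Appendix: Proofs of results in Section 3

Below, $C$ is an absolute constant and $C_\delta\ge1$ depends only on $\delta$. Both may change from line to line. We write $Qf=\int f\,dQ$ and $\rho(x)=\min(|x|,|x|^3)$. For laws $Q,Q'$ on $\mathbb K$, put
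$$
d(Q,Q')=M\big\{|(Q-Q')x|+|(Q-Q')xx^\top|+(Q+Q')|x|^3\big\}.
$$
This quantity satisfies the triangle inequality.

### A.1 Lemmas

The first lemma restates estimates from DGS.

**Lemma S1 (One-step error).** *For fixed $h\in\mathcal G$ and $\hat f,\hat m_h\in\mathcal F$, we have $\ell'(\hat f(X),D)(h-\hat m_h)(X)=\varepsilon\xi_h+A+A'$, where*
$$
|\mathbb EA|\le L'\sqrt{e_1e_3},\qquad \mathbb EA^2\le2C_0\big\{e_3^{(1+\gamma)/2}\|\xi_h\|^{1-\gamma}+e_2\big\},\qquad\mathbb E|A'|\le C_0\sqrt{e_1e_2}.
$$

*Proof.* Let $\zeta=\ell'(\hat f(X),D)-\varepsilon$. Take $A=\zeta\xi_h+\varepsilon(m_h-\hat m_h)$ and $A'=\zeta(m_h-\hat m_h)$.

Taylor's theorem gives $|\mathbb E(\zeta\mid X)-w(\hat f-f^*)|\le L'(\hat f-f^*)^2$. Both $w\xi_h$ and $\varepsilon$ are orthogonal to $\mathcal F$, so the first bound follows by Cauchy–Schwarz. The second follows from parts 2 and 4 of Assumption 1 and Hölder's inequality. Since $\ell'$ is monotone, $\mathbb E(|\zeta|\mid X)=|\mathbb E(\zeta\mid X)|\le C_0|\hat f-f^*|$, which gives the third. ∎

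The next lemma is a variant of the argument of McLeish (1974).

**Lemma S2 (Normal limit).** *Let $(x_i)$ be a real adapted triangular array with $\sum_i\{|\mathbb E_ix_i|+\mathbb E_i\rho(x_i)\}\to0$ in probability. Then $\max_i|x_i|\to0$ in probability. If also $V=\sum_ix_i^2\le1+o_P(1)$, then $\sum_ix_i+\sqrt{(1-V)_+}\,G\Rightarrow\mathcal N(0,1)$.*

*Proof.* Set the terms to zero from the first index at which the predictable sum in the hypothesis exceeds one. This changes the array with probability tending to zero, and makes that sum converge in mean. Hence $\mathbb E\sum_i\rho(x_i)\to0$, which gives the first claim.

Fix $t\in\mathbb R$. Let $V_k=\sum_{i\le k}x_i^2$ and
$$
Y_k=\exp\Big\{\mathrm it\sum_{i\le k}x_i-\frac{t^2}2\big(1-\min(V_k,3)\big)\Big\}.
$$
These variables are bounded, and $\exp(\mathrm itx+t^2x^2/2)=1+\mathrm itx+O(|x|^3)$ for $|x|\le1$. So, while $V_{k-1}\le2$,
$$
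|Y_k-Y_{k-1}-\mathrm itx_kY_{k-1}|\le C(t)\rho(x_k).
$$
Let $\nu$ be the first $k$ with $V_k>2$, or the last index if there is none. Summing up to $\nu$ gives $\mathbb EY_\nu\to Y_0=e^{-t^2/2}$. Since $V\le1+o_P(1)$, the variable $Y_\nu$ differs by $o_P(1)$ from the characteristic function of the statistic given the array. Bounded convergence completes the proof. ∎

**Lemma S3 (Smoothness).** *Regard $\Psi_c$ as a function of any two of its vector arguments. The absolute values of all its partial derivatives of orders one to four sum to at most $C_\delta$. Consequently, for laws $Q,Q'$ on $\mathbb K$,*
$$
|Q^M\Psi_c-Q'^M\Psi_c|\le C_\delta\,d(Q,Q').
$$

*Proof.* As a function of two arguments $x,x'$, the quantity $\log\mathcal L$ is a constant plus $\log\sum_\theta p_\theta(1+x_\theta)(1+x_\theta')$, for some probability vector $p$. The inner sum is at least $1/16$. Its partial derivatives of any given order have absolute sum at most $4$. The chain rule gives the first claim.

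For the second, change the law of one argument at a time and expand to second order about zero in that argument. Each change costs at most $C_\delta\,d(Q,Q')/M$. ∎

The following is the key estimate. The law $\hat Q$ need not approximate the covariance of $Q$ uniformly over coordinates. It has to be accurate only for certain quadratic forms, and these depend weakly on each pilot observation.

**Lemma S4 (Tracking).** *Let the $y_k$ and $y_j'$ be i.i.d. with law $Q$ on $\{|x|\le1/2\}$, and suppose that $\kappa:=M^2Q|x|^3/n_0\le1$. Let $Q^{\rm s}$ be the law of $y_1$ multiplied by an independent random sign. For fixed $\pi$ and $c$,*
$$
\mathbb E\max_k\Big|F_k^c(y_1,\dots,y_k)-F^c_0-\sum_{i\le k}(q_i^c)^\top y_i\Big|\le C_\delta\sqrt\kappa,\qquad
\mathbb E\big|F_0^c-(Q^{\rm s})^M\Psi_c\big|\le C_\delta\sqrt\kappa .
$$

*Proof.* We drop $c$ from the notation. Let $H_k(x)$ be the quadratic form given by the Hessian of $F_k(y_1,\dots,y_{k-1},\cdot)$ at zero. Lemma S3 gives $|H_k(x)|\le C_\delta|x|^2$. Since $F_{k-1}=\int F_k\,d\hat Q$ and $\hat Q$ has mean zero,
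$$
F_k-F_{k-1}-q_k^\top y_k=\tfrac12\{H_k(y_k)-QH_k\}+\tfrac12(Q-\hat Q)H_k+\mathrm{rem}_k,
$$
where $|\mathrm{rem}_k|\le C_\delta(|y_k|^3+\hat Q|x|^3)$.

As $n_0\le M$, the remainders contribute at most $C_\delta\kappa$ in mean. Given the pilot, the first terms on the right are martingale differences with total variance at most $C_\delta MQ|x|^4$. By Doob's inequality they contribute at most $C_\delta\sqrt\kappa$.

It remains to bound $(\hat Q-Q)H$ for $H=H_k$. Let $H^j$ be computed with $y_j'$ replaced by zero in $\hat Q$, and $H^{jl}$ with both $y_j'$ and $y_l'$ so replaced. Replacing $y_j'$ changes the $\hat Q$-integral of a function $f$ by $\{f(y_j')+f(-y_j')-2f(0)\}/(2n_0)$. Apply this to each of the at most $M$ integrated arguments in turn, and use the fourth derivative bound of Lemma S3. This gives
$$
|H(x)-H^j(x)|+|H^l(x)-H^{jl}(x)|\le C_\delta\frac M{n_0}|y_j'|^2|x|^2 . \tag{3}
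$$

Put $\zeta_j=H^j(y_j')-QH^j$ and $\zeta_{jl}=H^{jl}(y_j')-QH^{jl}$. By (3), $(\hat Q-Q)H$ differs from $n_0^{-1}\sum_j\zeta_j$ by at most $C_\delta MQ|x|^4/n_0$ in mean. Also $\mathbb E\zeta_j^2\le C_\delta Q|x|^4$.

For $j\ne l$, both $\zeta_j$ and $\zeta_{jl}$ have mean zero given everything except $y_j'$, and $\zeta_{jl}$ does not involve $y_l'$. Hence (3) gives
$$
|\mathbb E\zeta_j\zeta_l|=|\mathbb E(\zeta_j-\zeta_{jl})(\zeta_l-\zeta_{lj})|\le C_\delta(MQ|x|^4/n_0)^2 .
$$
Therefore
$$
\mathbb E|(\hat Q-Q)H|\le C_\delta\big\{(Q|x|^4/n_0)^{1/2}+MQ|x|^4/n_0\big\}\le C_\delta\sqrt\kappa/M .
$$
Summing over $k$ proves the first claim.

For the second, apply the first with $Q^{\rm s}$ in place of $Q$, which leaves the law of $\hat Q$ unchanged. Take $k=M$ and condition on the pilot. Then $F_M=\Psi_c$, and each $q_i^\top y_i$ has mean zero. ∎

A mean-zero law $Q_0$ on $\mathbb K$ defines a *reference experiment*, with alternatives $dQ_\theta=(1+x_\theta)\,dQ_0$. Its mixture likelihood ratio for $M$ observations is $\mathcal L$. Let $\beta^*(\pi,Q_0)$ be its Neyman–Pearson power at level $\alpha$. Let $c^*$ be the least $c\in\mathcal C$ with $Q_0^M\Psi_c\le\alpha-\delta$, and put
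$$
B_\theta(\pi,Q_0)=Q_\theta^M\Psi_{c^*}.
$$
A *rational mixture* is a distribution with rational weights on finitely many priors with rational entries.

**Lemma S5 (Smoothed Neyman–Pearson test).**

*(a) The threshold $c^*$ exists, and $\pi^\top B(\pi,Q_0)\ge\beta^*(\pi,Q_0)-24\delta/\alpha$.*

*(b) Let $\Theta'\subset\Theta$, $\beta\in[0,1]^{\Theta'}$ and $\epsilon>0$. Suppose that $\pi^\top\beta\le\pi^\top B(\pi,Q_0)+\epsilon$ for all priors on $\Theta'$. Then some rational mixture $\Pi$ satisfies $\int B_\theta(\pi,Q_0)\,d\Pi>\beta_\theta-2\epsilon$ for all $\theta\in\Theta'$.*

*Proof.* (a) Markov's inequality gives
$$
Q_0^M\Psi_c\le\delta+\Phi(-1/\delta)+e^{1-c}\le2\delta+e^{1-c}. \tag{4}
$$
At $c=1/\delta$ this is at most $3\delta\le\alpha-\delta$, so $c^*$ exists.

Put $a=e^{c^*}$ and $t=\log(\mathcal L/a)$. We have $|\mathcal L-a|\le(\mathcal L+a)\min(1,|t|)$ and $|\mathbf 1\{t>0\}-\Psi_{c^*}|\le\delta+\Phi(-|t|/\delta)$. So every test $\varphi$ satisfies $(\mathcal L-a)(\varphi-\Psi_{c^*})\le2\delta(\mathcal L+a)$. Integrating,
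$$
\beta^*(\pi,Q_0)-\pi^\top B(\pi,Q_0)\le2\delta(1+a)+a(\alpha-Q_0^M\Psi_{c^*}).
$$
If $c^*=-1/\delta$, then $a\le\delta$ and the right side is at most $5\delta$. Otherwise $Q_0^M\Psi_{c^*}>\alpha-2\delta$, because one grid step changes $\Psi_c$ by at most $\delta$. Then (4) gives $a\le2e/\alpha$, and the right side is at most $2\delta+4\delta a\le24\delta/\alpha$.

(b) If the claim fails, the convex hull of the vectors $B(\pi',Q_0)$, over rational $\pi'$, misses the open orthant above $\beta-2\epsilon$ in $\mathbb R^{\Theta'}$. Separation gives a prior $\pi$ on $\Theta'$ with $\pi^\top B(\pi',Q_0)\le\pi^\top\beta-2\epsilon$ for all rational $\pi'$. Letting $\pi'\to\pi$ through priors on $\Theta'$ contradicts the hypothesis. ∎

**Lemma S6 (Finite-sample power bound).** *Let the data have any distribution. Condition on the first pilot and on $\pi$, which may depend on that pilot and on external randomness. Let $Q$ be the law of $y$ and $\kappa=M^2Q|x|^3/n_0$. For every reference experiment and every $\theta$,*
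$$
\mathbb P(T_N>z)\ge B_\theta(\pi,Q_0)-C_\delta\big\{d(Q,Q_\theta)+\sqrt\kappa+M\,\mathbb P(|\hat u|>1/2)\big\}.
$$

*Proof.* We may assume $\kappa\le1$. At a step that is not skipped, put $t_k=(q_k^{\hat c})^\top y_k/\Phi'(R_{k-1})$, so that $|t_k|\le C_\delta|y_k|$. If $y_k$ is not truncated and $|t_k|\le1/2$, then
$$
1-V_k=(1-V_{k-1})(1-t_k^2),\qquad R_k=\frac{R_{k-1}+t_k}{\sqrt{1-t_k^2}} .
$$
At $t=0$, the function $t\mapsto\Phi\{(R+t)/\sqrt{1-t^2}\}$ has first derivative $\Phi'(R)$ and second derivative $\Phi''(R)+R\Phi'(R)=0$. Thus
$$
|\Phi(R_k)-\Phi(R_{k-1})-(q_k^{\hat c})^\top y_k|\le C_\delta|y_k|^3 . \tag{5}
$$

Let $\mathcal R$ be the maximum in Lemma S4, maximised also over $c\in\mathcal C$, plus a sufficiently large multiple $C_\delta\sum_k|y_k|^3$. Then $\mathbb E\mathcal R\le C_\delta\sqrt\kappa$.

Suppose that no $y_k$ is truncated and that $\mathcal R\le\delta/4$. Then every $|t_k|\le1/2$, so $V_k<1$ throughout. Since $\Phi(R_0)=\alpha\ge F_0^{\hat c}$, summing (5) gives
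$$
\Phi(R_k)\ge F_k^{\hat c}(y_1,\dots,y_k)-\mathcal R\ge3\delta/4
$$
up to the last step $\nu$ that is not skipped. So either $\nu=M$, or $\Phi(R_\nu)>1-\delta/2$. In both cases the rejection probability given the data satisfies
$$
\Phi(R_\nu)\ge\Psi_{\hat c}(y_1,\dots,y_M)-\mathcal R .
$$

The second moments of $Q_\theta$ and $Q_0$ differ by at most $Q_0|x|^3\le4Q_\theta|x|^3$. Hence $d(Q^{\rm s},Q_0)\le C\,d(Q,Q_\theta)$. By Lemmas S3 and S4 and Markov's inequality, $F_0^{c^*}\le\alpha$ except with probability $C_\delta\{d(Q,Q_\theta)+\sqrt\kappa\}$. When this holds, $\hat c\le c^*$ and so $\Psi_{\hat c}\ge\Psi_{c^*}$.

Finally, $Q^M\Psi_{c^*}\ge B_\theta(\pi,Q_0)-C_\delta\,d(Q,Q_\theta)$ by Lemma S3. Subtracting $\mathbb E\mathcal R$ and the probabilities of the excluded events gives the result. ∎

**Lemma S7 (Moments).** *Let $P_0$ be a null distribution with $\mathbb E_{P_0}\min(r^2,r^3)\le1/16$. Put $\bar u=[u]-\mathbb E_{P_0}[u]$ and $d\bar P_\theta=(1+\bar u_\theta)\,dP_0$. The law $Q_0$ of $\bar u$ under $P_0$ defines a reference experiment, and*
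$$
\big\|\sqrt{1+\bar u_\theta}-1-u_\theta/2\big\|^2\le C\,\mathbb E_{P_0}\min(r^2,r^3). \tag{6}
$$
*Moreover $N\mathbb E_{P_0}\rho(\hat u)\le C\Delta_N(P_0)$. When the data have law $\bar P_\theta$,*
$$
d(Q,Q_\theta)+\kappa+M\,\mathbb P(|\hat u|>1/2)\le C\Delta_N(P_0).
$$
*The last bound also holds with $(P_0,Q_0)$ in place of $(\bar P_\theta,Q_\theta)$.*

*Proof.* Expectations are under $P_0$. Since $\mathbb Eu=0$, we have $|\mathbb E[u]|\le\mathbb E\,r\mathbf 1\{r>1/2\}\le1/4$, so $\bar u\in\mathbb K$. Both $\mathbb E\bar u_\theta^4$ and $\mathbb E(\bar u_\theta-u_\theta)^2$ are at most $C\,\mathbb E\min(r^2,r^3)$. This gives (6).

We claim that, pointwise,
$$
\mathbf 1\{r+s>1/2\}+\rho(r+s)+|y-\hat u|+|[u]-u|+|y-[u]|\,(|y|+|[u]|)\le C\omega .
$$
If $r+s\le1/2$, there is no truncation, and $(r+s)^3\le4\omega$ and $s(2r+s)\le2\omega$. Otherwise each term is at most $C(r+s)$. Considering the larger of $r$ and $s$ then shows that $r+s\le32\omega$.

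It follows that each of
$$
|\mathbb Ey|,\quad \mathbb E\rho(\hat u),\quad\mathbb E\{|y-\bar u|(|y|+|\bar u|)\},\quad\mathbb P(|\hat u|>1/2)
$$
is at most $C\Delta_N/N$, and that $\mathbb E(|y|^3+|\bar u|^3)\le Cn_0\Delta_N/N^2$. Under $\bar P_\theta$, the mean of $y-\bar u$ is $\mathbb Ey+\mathbb E\{(y-\bar u)\bar u_\theta\}$. The other terms are bounded using $d\bar P_\theta/dP_0\le2$ and $|yy^\top-\bar u\bar u^\top|\le|y-\bar u|(|y|+|\bar u|)$. ∎

### A.2 Proofs

#### A.2.1 Proof of Theorem 1

It suffices to argue along an arbitrary sequence of distributions in $\mathcal P$. Limits below are in probability. Assumption 1 gives $c_0\|\xi_i\|^2\le v_i^2\le\mathbb E_i\varepsilon_i^2\xi_i^2\le C_0\|\xi_i\|^2$. The Lindeberg condition therefore implies $\max_i\|\xi_i\|\to0$ and $\max_i|\mu_i|\to0$.

Suppose first that $\sum_i\|\xi_i\|^2\le3/c_0$ surely. Since $\mu_i^2\le\tau_P\|\xi_i\|^2$, either version of part 3 of Assumption 2 gives $\sum_i(b_i-\mu_i)^2\to0$.

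Put $x_i=\varepsilon_i\xi_i(X_i)-\mu_i$. These variables also satisfy the Lindeberg condition, and $\sum_iv_i^2$ is bounded. Hence $\sum_i\mathbb E_i\rho(x_i)\to0$. Furthermore $\sum_ix_i^2-\sum_iv_i^2\to0$. Indeed, the terms with $|x_i|>t$ and their compensator vanish, while the compensated sum of the other terms has variance at most $3C_0t^2/c_0$.

Write $L_i=x_i+\mu_i+A_i+A_i'$ as in Lemma S1. The Cauchy–Schwarz and Hölder inequalities give
$$
\sum_i|\mathbb E_iA_i|\le L'\sqrt{N\mathcal E_1\mathcal E_3},\qquad\sum_i\mathbb E_i|A_i'|\le C_0\sqrt{N\mathcal E_1\mathcal E_2},
$$
$$
\sum_i\mathbb E_iA_i^2\le2C_0\big\{\mathcal E_3^{(1+\gamma)/2}(3/c_0)^{(1-\gamma)/2}+\mathcal E_2\big\}.
$$
All three bounds tend to zero. Predictable stopping, as in Lemma S2, shows that $\sum_iA_i$, $\sum_iA_i^2$ and $\sum_i|A_i'|$ also tend to zero. Thus
$$
S_N=\sum_ix_i+\sum_i\mu_i+o_P(1),\qquad\sum_i(L_i-b_i-x_i)^2\to0 .
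$$
It follows that $V_N=\sum_ix_i^2+o_P(1)$ and $\max_i|L_i-b_i|\to0$. The stopping rule gives $V_N\le1+\max_i(L_i-b_i)^2=1+o_P(1)$. Lemma S2 now yields the theorem in this case.

In general, modify the procedure by skipping all steps from the first $i$ with $\sum_{j\le i}\|\xi_j\|^2>3/c_0$. This rule is predictable and preserves Assumption 2, so the case just proved applies. Whenever the rule takes effect, the modified procedure has $\sum_iv_i^2\ge3-o_P(1)$. But we have shown that this sum is at most $1+o_P(1)$. So the two procedures agree with probability tending to one.

Under the null every $\mu_i$ is zero, which gives the final claim. ∎

#### A.2.2 Proof of Corollary 1

The preceding proof allows the choices in Algorithm 1 to depend on $P$. Let $N=3n$ and skip the first $2n$ steps. Let $\hat h$ be the hunted function of DGS and $v^2=\operatorname{Var}(\varepsilon\xi_{\hat h})$. By their non-degeneracy condition, $v>0$ with probability tending uniformly to one. If $v=0$, skip every step.

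At each remaining step use their $\hat f$, use their $\hat h$ and $\hat m_{\hat h}$ divided by $v\sqrt{2n}$, and take $b_i=\mu_i$. Since $v^2\ge c_0\|\xi_{\hat h}\|^2$, their rate conditions and Lyapunov condition imply Assumption 2.

Here $\sum_iv_i^2\le1/2$. By Theorem 1, the budget is exhausted with vanishing probability, and $V_N=1/2+o_{\mathcal P}(1)$. Put $\tilde S=S_N-\sqrt{n/2}\,\Lambda$. Then $\tilde S+G/\sqrt2$ is uniformly standard normal. Dividing characteristic functions shows that $\sqrt2\,\tilde S$ is too. When no stopping occurs, their studentised statistic equals $S_N/(V_N-\tilde S^2/n)^{1/2}$, and (1) follows. ∎

#### A.2.3 Proof of Theorem 2

Choose $\delta_N\to0$ so slowly that $C_{\delta_N}\sqrt{\Delta_N}\to0$ in both of the senses in Assumption 3.

(a) The coefficients in step 3 of Algorithm 2 have absolute sum at most $C_\delta$. Hence $|\mathbb E_kL_k|\le C_\delta|\mathbb E\hat u|$ and $\mathbb E_k\rho(L_k)\le C_\delta\mathbb E\rho(\hat u)$. By Lemma S7, the sums of these terms are at most $C_\delta\Delta_N(P)$.

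Apply Lemma S2 with $x_k=L_k$, along any sequence of null distributions and priors. Its first claim and the stopping rule give $V_N\le1+o_P(1)$. Its second claim gives (a). This argument also allows $\pi$ to be random and to depend on the first pilot.

(b) By (2), (6) and subadditivity of squared Hellinger distance, $P_\theta^N$ and $\bar P_\theta^N$ are within $o(1)$ in total variation, uniformly in $\theta$. So $\beta^*_M(\pi)=\beta^*(\pi,Q_0)+o(1)$, with $Q_0$ as in Lemma S7. Lemmas S6 and S7 give
$$
\mathbb P_{P_\theta}(T_N>z)\ge B_\theta(\pi,Q_0)-o(1), \tag{7}
$$
uniformly in $\theta$ and $\pi$. Average over $\pi$ and apply Lemma S5(a).

(c) The vector $\beta_\theta=\mathbb E_{P_\theta}\varphi_M$ satisfies $\pi^\top\beta\le\beta_M^*(\pi)\le\pi^\top B(\pi,Q_0)+o(1)$, uniformly in $\pi$. Draw the prior from the mixture in Lemma S5(b) and use (7). ∎

#### A.2.4 Proof of Theorem 3

Let $\chi$ clip a number to $[-1/2,1/2]$. For $P\in\mathcal P_0$, let $P_{n,j}$ have $P$-density proportional to $1+\chi(\varepsilon\xi_{h_j}/\sqrt n)$. This is a local alternative in direction $\xi_{h_j}$. Put $\beta_{n,j}=\mathbb E_{P_{n,j}}\varphi_n$.

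*Step 1: the hunter.* For an integer $J\ge8/\alpha$, take
$$
\Theta=\{1,\dots,J\},\qquad g_j=h_j/\sqrt N,\qquad\delta=1/J,\qquad n_0=2\lfloor N/(2J)\rfloor .
$$
Fit $\hat f$ and $\hat m_{g_j}=\hat m_{h_j}/\sqrt N$ on half of the first pilot. From its other half, compute two objects.

- Let $\tilde Q_0$ be the empirical law of $y$, recentred to have mean zero. If it is not supported in $\mathbb K$, use the point mass at zero.
- Let $\hat\beta_j$ be the expectation of $\varphi_J$ when $J$ observations are resampled with replacement, with probabilities proportional to $1+\chi(\sqrt{N/J}\,\hat u_j)$.

Let $\hat k$ be the largest $k\le J$ for which some rational mixture $\Pi$ satisfies
$$
\int B_j(\pi,\tilde Q_0)\,d\Pi>\hat\beta_j-1/k\qquad\text{for all }j\le k. \tag{8}
$$
The value $k=1$ always qualifies. Take the first such $\Pi$ for $\hat k$ in a fixed enumeration, draw $\pi$ from it, and run Algorithm 2.

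*Step 2: consistency for fixed $J$.* Let $Q_0$, $Q_j$ and $\bar P_j$ be as in Lemma S7 with $P_0=P$. We show that
$$
\Delta_N(P)+d(\tilde Q_0,Q_0)+\max_jd(\tilde Q_j,Q_j)+\max_j|\hat\beta_j-\beta_{J,j}|=o_{\mathcal P_0}(1). \tag{9}
$$

Uniform integrability gives $N\mathbb Er^2=O(1)$ and $N\mathbb E\min(r^2,r^3)\to0$. Apply Lemma S1 to each $h_j$, and put $s_1=\max_j|A_j|/\sqrt N$ and $s_2=\max_j|A'_j|/\sqrt N$. By Assumption 4, $N|\mathbb E\hat u|$, $N\mathbb Es_1^2$ and $N\mathbb Es_2$ are $o_{\mathcal P_0}(1)$. Since
$$
s\min(1,r+s)\le s_1r+2s_1^2+2s_2
$$
and $N/n_0$ is bounded, the first term in (9) vanishes.

The empirical mean of $y$ is $O_P(1/N)$, and its empirical third absolute moment is $o_P(1/N)$. Its empirical second moments have conditional variance at most $2Q|x|^4/n_0=o_P(N^{-2})$. These bounds are uniform in $P$. Together with Lemma S7, they deal with the second term. The third term is at most $C\,d(\tilde Q_0,Q_0)$, by the definition of a reference experiment.

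Given the fits, $\hat\beta_j$ is a ratio of V-statistics of order $J$ with bounded kernels, and its denominator is at least $2^{-J}$. Also $\mathbb E|\sqrt N\hat u_j-\varepsilon\xi_{h_j}|=o_{\mathcal P_0}(1)$. This deals with the last term.

The likelihood ratio of $\bar P_j^N$ to $P^N$ has second moment at most $\exp(\|\varepsilon\xi_{h_j}\|^2)$. So (9) also holds under each $\bar P_j$, uniformly in $P$.

Now let $J=J_N\to\infty$ so slowly that all these convergences persist after multiplication by $J^2C_{1/J}^2$. This choice does not depend on $P$. The proof of Theorem 2(a) shows that $T_N$ is uniformly standard normal on $\mathcal P_0$.

*Step 3: feasibility of (8).* Fix $k$, and fix $P$ with $\limsup_N\mathbb E_P\varphi_N\le\alpha$. Consider priors on $\{1,\dots,k\}$. The test $\Psi_{c^*}$ built for $Q_0$ has level at most $\alpha-\delta$ there. By Lemma S3 and Step 2, with probability tending to one it has level at most $\alpha$ under $\tilde Q_0$, and its power changes by $o_P(1)$. Two applications of Lemma S5(a) give, uniformly in $\pi$,
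$$
\pi^\top B(\pi,\tilde Q_0)\ge\beta^*(\pi,Q_0)-o_P(1).
$$

By (6), $\bar P_j$ is a local alternative in direction $\xi_{h_j}$. Also $M/N\to1$. By local asymptotic normality (van der Vaart, 1998, Lemma 25.14), the likelihood ratio vectors of $(\bar P_j^M)_{j\le k}$ and of $(P_{J,j}^J)_{j\le k}$ have the same limit law under $P$. A mixture likelihood ratio $\mathcal L$ has Neyman–Pearson power
$$
\min_{0\le a\le1/\alpha}\{a\alpha+1-\mathbb E_P\min(\mathcal L,a)\}.
$$
So both Neyman–Pearson powers converge to $\beta_\infty^*(\pi)$. The convergence is uniform, since they are Lipschitz in $\pi$. As $\varphi_J$ has level at most $\alpha+o(1)$, we obtain
$$
\pi^\top\hat\beta\le\pi^\top B(\pi,\tilde Q_0)+o_P(1),
$$
uniformly in $\pi$. Lemma S5(b) shows that $\hat k\ge k$ with probability tending to one. This holds under $P$ and under each $\bar P_j$ with $j\le k$.

*Step 4: power.* Fix $j\le k$. Apply Lemma S6 under $\bar P_j$ with the reference experiment $\tilde Q_0$. Its error term vanishes by Lemma S7, Step 2 and the triangle inequality for $d$. By (8) and Step 3,
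$$
\mathbb P_{\bar P_j}(T_N>z)\ge\beta_{J_N,j}-1/k-o(1).
$$
Letting $k\to\infty$ gives $\liminf_N\mathbb P_{\bar P_j}(T_N>z)\ge\liminf_n\beta_{n,j}$.

The $N$-fold products of two local alternatives, in directions $\xi$ and $\xi'$, are asymptotically within $\|\varepsilon(\xi-\xi')\|/2$ in total variation. The map $h\mapsto\xi_h$ is continuous, so the $\xi_{h_j}$ are dense in $\mathcal G_{\rm DB}$. The inequality therefore extends to every local alternative. ∎

#### A.2.5 Proof of Proposition 1

Choose an orthonormal basis of the span of the finitely many scores, and let $\vartheta_j\ne0$ be their coordinate vectors. Sum the basis functions separately over the two parts of the sample and divide by $\sqrt N$. These sums converge to independent $W_1\sim\mathcal N(0,tI)$ and $W_2\sim\mathcal N(0,(1-t)I)$.

Pass to a subsequence along which the upper limit is attained and $\varphi_N$ converges jointly with these sums to some $\varphi$. Then $\mathbb E(\varphi\mid W_1)=\alpha$. By Le Cam's third lemma, the average power converges to $\mathbb E\{\varphi\,\mathcal L(W_1+W_2)\}$, where
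$$
\mathcal L(x)=\sum_j\pi_j\exp(\vartheta_j^\top x-\vartheta_j^\top\vartheta_j/2).
$$
This function is analytic and not constant, so its level sets are null. The most powerful test is therefore almost surely unique, of the form $\mathbf 1_A(W_1+W_2)$.

If $\varphi$ attained $\beta^*_\infty(\pi)$, we would have $\mathbb P(x+W_2\in A)=\alpha$ for almost every $x$, and by continuity for all $x$. Completeness of the Gaussian location family would give $\mathbf 1_A=\alpha$ almost everywhere, which is impossible. The bound for a single direction is the Neyman–Pearson lemma for $W_2$, applied conditionally on $W_1$.

Finally, the proofs of Theorem 1 and Corollary 1 show that under the null $T^{\rm split}=\sqrt2\sum_ix_i+o_P(1)$. Given the first $2n$ observations and the fitted functions, the $x_i$ are i.i.d. and centred, have total variance $1/2$ and satisfy the Lindeberg condition. The conditional rejection probability therefore converges to $\alpha$. ∎
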